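# Measuring the Bridge: The Exact Worst-Case Mixing Exponent of HiSS

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal discrete distributions are hard to sample, and the general guarantees for gradient-based samplers say little about how hard. Hyperbolic Secant-squared Gibbs-Sampling (HiSS) alternates logistic jumps with discrete Metropolis-adjusted Langevin (DMALA) steps. Its known convergence rate requires a smooth, strongly concave energy and is weaker than the corresponding rate for DMALA alone. We remove both assumptions and improve the rate on every finite product domain. On $\{0,1\}^d$ we determine the exact worst-case exponent. If single flips change the energy by at most $\lambda$ in root mean square, optimally tuned HiSS needs $(1+\tanh^2(\lambda/4))^{d+o(d)}$ steps in the worst case. We also find the exponent for each fixed noise scale. Up to subexponential factors, DMALA needs at least the square of the optimal number of steps, and every sampler needs at least its square root.

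## 1 Introduction

Gradient-based discrete samplers explore a single mode well and move between modes poorly. Mohanty and Zhang (2026) proposed HiSS to address this. Each sweep adds logistic noise of scale $\eta$ to the state, proposes a denoised state, and then makes $L$ DMALA steps of size $\alpha$. One output is recorded every $G$ sweeps.

Their main theorem assumes that the energy $U$ is strongly concave, that $\nabla U$ is $M$-Lipschitz, and that $\alpha<2/M$. It bounds the total variation error after $k$ outputs by $(1-\epsilon_\alpha)^k$. With $D$ the diameter of the domain $\Theta$, their constant satisfies

$$
\log\frac1{\epsilon_\alpha}\ \ge\ G\Big(E+\frac{LD^2}{\alpha}+\frac{\sqrt d\,D}{\eta}\Big),
\qquad E:=MD^2+D\min_{x\in\Theta}\|\nabla U(x)\|. \tag{1}
$$

(The printed theorem gives the $\eta$-term the opposite sign, which makes $\epsilon_\alpha>1$ for small $\eta$. We use the sign that appears in their proof.)

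This bound worsens with every refinement step and shows no benefit from the jumps. We ask what the true rate is, and whether the jumps provably help. Our contributions are as follows.

- We prove a bound that is at least as strong as the earlier one for every tuning and needs no smoothness or concavity (Proposition 5.1).
- Our main theorem replaces the three terms in (1) by $E^2/(4d)$, a lower-order term, and $D^2/(12\eta^2)$, at a suitable step size (Theorem 5.2, Corollary 5.3).
- On $\{0,1\}^d$ we obtain the rate $\big(p+(1-p)\operatorname{sech}(\lambda/2)\big)^d$ up to lower-order factors, with $p$ an explicit function of $\eta$. We prove matching lower bounds, which hold even for smooth, strongly concave energies. We also prove a quadratic worst-case speed-up over DMALA (Theorem 5.4, Corollary 5.5).

## 2 Related Works

**Gradient-Based Discrete Sampling.** DMALA is due to Zhang et al. (2022). The analysis of Mohanty and Zhang (2026) builds on the minorization argument of Pynadath et al. (2024). Li and Zhang (2026) dispense with concavity for DMALA and a variant of it. Their exponent is at least $3E/2+D^2/(2\alpha)$, which is still linear in $E$. Fast convergence is known under weak-interaction conditions, for Glauber dynamics (Anari et al., 2023) and for discrete Langevin schemes (Gissler et al., 2026). Those conditions exclude the bottlenecks studied here.

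**Local and Global Proposals.** Guan and Krone (2007) showed that long-range proposals can repair a slowly mixing local chain on continuous targets made of log-concave pieces. We assume no decomposition into modes. Proposition 5.1 adapts the classical minorization for independence samplers (Liu, 1996).

**Functional Inequalities.** Lipschitz perturbations of continuous measures are studied by Aida and Shigekawa (1994) and Cattiaux and Guillin (2021). A recent preprint (arXiv:2612.35381) finds the sharp order of the Poincaré constant for the mixture of a Gaussian with its Lipschitz tilt.

Our proof uses a truncated form of Herbst's argument (see Ledoux, 2001). We keep the exact one-site entropy, in the spirit of Samorodnitsky (2008). Combining an entropy inequality with a positivity estimate to obtain a spectral gap goes back to Aida (1998). Our positivity estimate, Lemma A.1, is a form of reverse hypercontractivity (Borell, 1982), whose sharp versions are studied by Ordentlich et al. (2019) and Yu (2021). We prove it directly and claim no novelty for it. The oracle lower bound uses the standard device of a hidden mode, as in He and Zhang (2025).

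## 3 Preliminaries

**Target Distribution.** Let $\Theta=\prod_{i=1}^d\Theta_i$, where $\Theta_i\subset\mathbb R$ and $2\le|\Theta_i|\le q$. The target is $\pi\propto e^{U}$, with $U$ differentiable on $\mathbb R^d$. We write $\mu$ for the uniform law on $\Theta$.

Let $w_i$ be the diameter of $\Theta_i$, so that $D^2=\sum_iw_i^2$, and let $w=\max_iw_i$. Let $\delta$ be the least distance between two points of any $\Theta_i$.

**Roughness.** A *line* in direction $i$ is a subset of $\Theta$ obtained by fixing all other coordinates. We write $x\sim x'$ when $x$ and $x'$ are distinct points of one line. Let $\omega_i(x)$ be $\max U-\min U$ on the line through $x$ in direction $i$. The *roughness* of $U$ is

$$
\lambda(U)=\max_{x\in\Theta}\Big(\frac1d\sum_{i=1}^d\omega_i(x)^2\Big)^{1/2}.
$$

**Discrete Langevin Proposal.** For an energy with gradient $v$ at $x$, DMALA draws the coordinates $x_i'\in\Theta_i$ independently, with weights

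$$
\exp\Big(\tfrac12v_i(x_i'-x_i)-\tfrac1{2\alpha}(x_i'-x_i)^2\Big). \tag{2}
$$

It then applies the Metropolis–Hastings correction.

## 4 The HiSS Transition Kernel

### 4.1 Joint Distribution

The auxiliary variable $y\in\mathbb R^d$ has conditional density

$$
f_x(y)=\prod_{i=1}^d\frac1{4\eta}\operatorname{sech}^2\Big(\frac{y_i-x_i}{2\eta}\Big).
$$

The joint law is $\pi(x)f_x(y)$, and $\pi_y(x)\propto\pi(x)f_x(y)$ is the law of $x$ given $y$. The denoising law is $\nu_y(x)=f_x(y)/\sum_zf_z(y)$.

### 4.2 Sampling Algorithm

A sweep from $x$ has three stages (Mohanty and Zhang, 2026, Algorithm 1).

1. Draw $y\sim f_x$.
2. Make one Metropolis–Hastings step for $\pi_y$ with proposal $\nu_y$. Call this jump kernel $J_y$.
3. Make $L$ DMALA steps for $\pi_y$, using $v=\nabla U(x)+\eta^{-1}\tanh\frac{y-x}{2\eta}$. Call one such step $\Phi_y$.

The sweep kernel is $K(x,\cdot)=\int f_x(y)\,(J_y\Phi_y^L)(x,\cdot)\,dy$, and the output kernel is $P=K^G$. Both preserve $\pi$. We do not use reversibility of either.

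The *cost* is the number of Metropolis–Hastings steps needed to mix:

$$
\mathsf C=G(L+1)\min\Big\{k:\ \max_x\|P^k(x,\cdot)-\pi\|_{TV}\le\tfrac14\Big\}.
$$

**Lemma 4.1.** *The kernel $J_y$ accepts with probability $\min\{1,\pi(x')/\pi(x)\}$ and is positive semidefinite on $L^2(\pi_y)$. The averaged proposal $Q(x,x')=\int f_x(y)\nu_y(x')\,dy$ is symmetric, and $Q(x,x')\ge\kappa_\eta/|\Theta|$, where*

$$
\kappa_\eta=\prod_{i=1}^d\Big(\frac{w_i/2\eta}{\sinh(w_i/2\eta)}\Big)^2\ \ge\ \max\Big\{e^{-D^2/(12\eta^2)},\ e^{-\sqrt d\,D/\eta}\Big\}.
$$

*On $\{0,1\}^d$, $Q$ flips the coordinates independently, each with probability*

$$
p=\frac{\arctan\sinh(1/2\eta)}{2\sinh(1/2\eta)}\in\big(0,\tfrac12\big).
$$

## 5 Theoretical Analysis

All proofs are in Appendix A. We start with a bound that does not depend on the refinement.

**Proposition 5.1.** *For every $U$ and every tuning,*

$$
\|P^k(x,\cdot)-\pi\|_{TV}\le(1-\epsilon_0)^{Gk},\qquad \epsilon_0=\frac{\kappa_\eta}{|\Theta|\max_z\pi(z)} .
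$$

If $\nabla U$ is $M$-Lipschitz, then $U$ varies by at most $E$ on $\Theta$. Hence

$$
\log(1/\epsilon_0)\le\min\{E,\log|\Theta|\}+\log(1/\kappa_\eta),
$$

which improves on (1) for every tuning. To get below the linear term $E$, we must use the jumps and the refinement together.

### 5.1 Convergence Analysis

Fix any $\Gamma$ such that $\omega_i(x)\le\Gamma$ and $w(|\partial_iU(x)|+1/\eta)\le\Gamma$ for all $i$ and all $x\in\Theta$. Define

$$
N=4d^2q^2e^{\Gamma},\qquad
\tau_\alpha=\exp\Big(-\frac{w^2}{2\alpha}-\sqrt N\,e^{-\delta^2/(2\alpha)}\Big),\qquad
\rho_r(\lambda)=r+(1-r)\operatorname{sech}\frac\lambda2 .
$$

**Theorem 5.2.** *Let $\lambda(U)\le\lambda$. For all $\alpha,\eta>0$ and $G,L\ge1$,*

$$
\|P^k(x,\cdot)-\pi\|_{TV}\le\frac{(1-\epsilon)^{Gk}}{2\sqrt{\pi(x)}},
$$

*where one may take*

*(i) $\epsilon=\tau_\alpha N^{-10}\,\kappa_\eta\,e^{-\lambda^2d/16}$ on every product domain;*

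*(ii) $\epsilon=\tau_\alpha N^{-5/p}\,\rho_p(\lambda)^d$ on $\{0,1\}^d$.*

The step size $\alpha=\delta^2/\log N$ gives $\tau_\alpha=e^{-1}N^{-w^2/(2\delta^2)}$. For fixed alphabets, powers of $N$ are polynomial in $d$ when $\Gamma=O(1)$, and are $e^{O(\sqrt d)}$ when $\Gamma=O(\sqrt d)$. Since $\pi(x)\ge(qe^\Gamma)^{-d}\ge N^{-d}$, the error is at most $1/4$ after $d\log N/\epsilon$ sweeps from any start.

In the parameters of (1), the theorem reads as follows.

**Corollary 5.3.** *Suppose that $\nabla U$ is $M$-Lipschitz and that all $w_i$ equal $w$. Then $\lambda(U)\le2E/d$, and one may take $\Gamma=2E/\sqrt d+w/\eta$. With $\alpha=\delta^2/\log N$,*

$$
\log\frac1\epsilon\le\frac{E^2}{4d}+\frac{D^2}{12\eta^2}+\Big(10+\frac{w^2}{2\delta^2}\Big)\log N+1 .
$$

On $\{0,1\}^d$ with $\eta=\sqrt d$, HiSS therefore mixes in polynomial time whenever $E=O(\sqrt{d\log d})$. The bound (1) requires $E=O(\log d)$.

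### 5.2 Matching Lower Bounds

**Theorem 5.4.** *Let $\Theta=\{0,1\}^d$ and $\lambda>0$, and write $\rho_r=\rho_r(\lambda)$. Let $\mathcal H$ be the class of smooth energies with $\omega_i\le\lambda$ and $|\partial_iU|\le5\lambda$ on $\Theta$.*

*(i) There is $U\in\mathcal H$ for which every tuning of HiSS has $\mathsf C\ge\frac18\rho_{1/2}^{-d}$. If also $\alpha\le1/\log N$ and $d\ge1/(4p)$, then $\mathsf C\ge\frac18\rho_p^{-d}$. For tunings with $\alpha<2/M$, both statements also hold for some $U\in\mathcal H$ with $-15\lambda I\preceq\nabla^2U\preceq-5\lambda I$ on $\mathbb R^d$.*

*(ii) There is $U\in\mathcal H$ for which DMALA, with any step size, needs at least $\frac18\cosh(\lambda/2)^d\ge\frac18\rho_{1/2}^{-2d}$ steps to mix.*

*(iii) Suppose an algorithm evaluates $(U,\nabla U)$ at no more than $n$ points of $\Theta$ and has total variation error at most $1/4$ for every $U\in\mathcal H$. Then $n\ge\frac14\rho_{1/2}^{-d/2}-\frac32$.*

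By part (i), the base $\rho_p$ in Theorem 5.2(ii) is exact for every fixed $\eta$. Optimizing over all tunings gives the minimax cost.

**Corollary 5.5.** *Fix $\lambda>0$. Let $U$ range over the differentiable energies with $\lambda(U)\le\lambda$ and $|\partial_iU|\le5\lambda\sqrt d$ on $\{0,1\}^d$. Then*

$$
\inf_{\alpha,\eta,G,L}\ \sup_U\ \mathsf C=\big(1+\tanh^2(\lambda/4)\big)^d\,e^{O(\sqrt d)} .
$$

*Over $\mathcal H$, the same holds with $d^{O(1)}$ in place of $e^{O(\sqrt d)}$.*

As $\lambda\to0$, the exponent per coordinate is asymptotic to $\lambda^2/16$. The constant $1/16$ in Theorem 5.2(i) therefore cannot be lowered.

The concave energy in Theorem 5.4(i) has $E\le20\lambda d$. So the order $\min\{E^2/d,\,d\}$, given on the hypercube by Proposition 5.1 and Corollary 5.3, is optimal even under the assumptions of Mohanty and Zhang (2026).

## 6 Conclusion

**Limitations.** We prove that the exponent is exact only on binary domains. The powers of $N$ are not optimized, and the recommended step size requires a bound on $\Gamma$. The results concern the worst case, so structured targets may mix much faster. A quadratic gap remains between HiSS and our lower bound for arbitrary samplers.

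**Discussion.** The worst-case exponent of HiSS on the hypercube is determined by the roughness of the energy and the flip probability of the jump. As $\eta$ grows from $0$ to $\infty$, the base of the rate rises from $\operatorname{sech}(\lambda/2)$ to $\frac12(1+\operatorname{sech}(\lambda/2))$. This quantifies the benefit of logistic bridging and shows that it is exponential in the dimension.

## References

- Aida, S. (1998). Uniform positivity improving property, Sobolev inequalities, and spectral gaps. *J. Funct. Anal.* 158.
- Aida, S. and Shigekawa, I. (1994). Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.* 126.
- Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2023). Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466.
- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.
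- Cattiaux, P. and Guillin, A. (2021). Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. arXiv:2101.11257.
- *The dimension-free query complexity of exact Gaussian tilting* (2026). arXiv:2612.35381.
- Gissler, A., Saremi, S. and Bach, F. (2026). Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587.
- Guan, Y. and Krone, S. M. (2007). Small-world MCMC and convergence to multi-modal distributions: from slow mixing to fast mixing. *Ann. Appl. Probab.* 17.
- He, Y. and Zhang, C. (2025). On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.
- Le Gruyer, E. (2009). Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.* 19.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* AMS.
- Li, G. and Zhang, R. (2026). Accelerating discrete Langevin samplers via continuous intermediates. arXiv:2612.09123.
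- Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.* 6.
- Mohanty, P. and Zhang, R. (2026). Slithering through gaps: capturing discrete isolated modes via logistic bridging. *AISTATS*; arXiv:2604.10821.
- Ordentlich, O., Polyanskiy, Y. and Shayevitz, O. (2019). A note on the probability of rectangles for correlated binary strings. arXiv:1909.01221.
- Pynadath, P., Bhattacharya, R., Hariharan, A. and Zhang, R. (2024). Gradient-based discrete sampling with automatic cyclical scheduling. *NeurIPS*.
- Samorodnitsky, A. (2008). A modified logarithmic Sobolev inequality for the Hamming cube and some applications. arXiv:0807.1679.
- Wells, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8.
- Yu, L. (2021). Strong Brascamp–Lieb inequalities. arXiv:2102.06935.
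- Zhang, R., Liu, X. and Liu, Q. (2022). A Langevin-like sampler for discrete distributions. *ICML*.

# Appendix

## A Proof of Theorems

### A.1 Proof of Lemma 4.1

Since $\pi_y\propto\pi\nu_y$, the Hastings ratio is $\pi(x')/\pi(x)$. Hence the matrix $\pi_y(x)J_y(x,x')$ is a positive multiple of $\nu_y(x)\nu_y(x')\min\{\pi(x),\pi(x')\}$ plus a nonnegative diagonal. It is positive semidefinite because $\min\{a,b\}=\int_0^\infty1_{r<a}1_{r<b}\,dr$.

The formula $Q(x,x')=\int f_xf_{x'}/\sum_zf_z$ shows symmetry. By Cauchy–Schwarz,

$$
Q(x,x')\ge\frac1{|\Theta|}\Big(\int\sqrt{f_xf_{x'}}\Big)^2 .
$$

The integral factorizes over coordinates. With $u=|x_i-x_i'|/2\eta$, its $i$th factor is

$$
\frac12\int\operatorname{sech}(v)\operatorname{sech}(v-u)\,dv=\frac u{\sinh u},
$$

which decreases in $u$. The bounds on $\kappa_\eta$ follow from $\sinh(u)/u\le\min\{e^{u^2/6},e^u\}$ and $\sum_iw_i\le\sqrt d\,D$.

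Finally, $Q$ is a product kernel. On $\{0,1\}$, with $u=1/2\eta$, its flip probability is

$$
\int\frac{f_0f_1}{f_0+f_1}\,dy=\frac14\int\frac{dv}{1+\cosh u\cosh v}=\frac{\arctan\sinh u}{2\sinh u}.\qquad\blacksquare
$$

### A.2 Proof of Proposition 5.1

By Lemma 4.1, $J_y(x,x')\ge\nu_y(x')\pi(x')/\max\pi$ for all $x,x'$. As a measure in $x'$, the right side is a multiple of $\pi_y$, so $\Phi_y$ preserves it. The same lower bound therefore holds for $J_y\Phi_y^L$. Integrating against $f_x$ gives

$$
K(x,x')\ge Q(x,x')\frac{\pi(x')}{\max\pi}\ge\epsilon_0\,\pi(x').
$$

Doeblin's argument, applied to $Gk$ sweeps, finishes the proof. $\blacksquare$

### A.3 Proof of Theorem 5.2

The idea is that a function which varies little along lines must carry mass at a moderate density level. At that level, the jumps connect its positive and negative parts.

**Notation.** Both values of $\epsilon$ decrease in $\lambda$, so we may assume $\lambda=\lambda(U)\le\Gamma$. Note that $N\ge16$. Set $\ell=\lambda+1/N$, and define:

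- in case (i), $\psi(v)=v^2/8$ and $R(v)=\kappa_\eta e^{-v^2d/16}$;
- in case (ii), $\psi(v)=\log\cosh(v/2)$ and $R(v)=\rho_p(v)^d$.

The quantity $\log(R(\lambda)/R(\ell))$ is at most $d(2\Gamma+1)/(16N)$ in case (i) and at most $d/(2N)$ in case (ii). Thus

$$
R(\ell)\ge R(\lambda)/2. \tag{3}
$$

Put $\Lambda(u)=d\,\psi(u\ell)$ and $\|F\|_r=\mu(F^r)^{1/r}$. The jump form and the local form are the following sums over ordered pairs:

$$
\begin{aligned}
\mathcal J(h)&=\frac12\sum_{x,x'}Q(x,x')\min\{\pi(x),\pi(x')\}\,(h(x)-h(x'))^2,\\
\mathcal L(h)&=\sum_{x\sim x'}\pi(x)\,(h(x)-h(x'))^2 .
\end{aligned}
$$

**Lemma A.1.** *There are $\kappa\in(0,1]$ and $s$, with $s=\frac12$ in case (i) and $s\in[p,\frac12]$ in case (ii), such that $\kappa\,e^{\Lambda(s)/s-\Lambda(1)}=R(\ell)$ and*

$$
\sum_{x,x'}\mu(x)Q(x,x')F(x)F'(x')\ge\kappa\,\|F\|_{2s}\|F'\|_{2s}\qquad\text{for all }F,F'\ge0. \tag{4}
$$

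*Proof.* In case (i), take $\kappa=\kappa_\eta$ and use Lemma 4.1.

In case (ii), let $a=\ell/2$. The expression $p\sinh((1-s)a)-(1-p)\sinh(sa)$ is nonnegative at $s=p$, because $\sinh(z)/z$ increases. It is nonpositive at $s=\frac12$. Choose $s\in[p,\frac12]$ where it vanishes, and set

$$
\beta(z)=\frac{1-p+p\cosh z}{\cosh(sz)^{1/s}},\qquad\kappa=\beta(a)^d .
$$

Then $\kappa e^{\Lambda(s)/s-\Lambda(1)}=\rho_p(\ell)^d$.

For $z>0$, $\beta'(z)$ has the sign of $p\sinh((1-s)z)-(1-p)\sinh(sz)$. The ratio $\sinh((1-s)z)/\sinh(sz)$ is nondecreasing, because $z\coth z$ increases. So $\beta$ attains its minimum over $[0,\infty)$ at $a$. In particular $\kappa\le\beta(0)^d=1$.

Suppose first that $d=1$. By scaling and continuity, we may take $F(x)=e^{u(2x-1)}$ and $F'(x)=e^{-v(2x-1)}$. Put

$$
n=\frac1{2s}\ge1,\quad X=\cosh\frac{u+v}n,\quad Y=\cosh\frac{u-v}n,\quad C(X)=\cosh(n\operatorname{arcosh}X).
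$$

The left side of (4), divided by the two norms, equals

$$
\frac{p\,C(X)+(1-p)\,C(Y)}{((X+Y)/2)^n}.
$$

Since $p\le\frac12$ and $C$ increases, exchanging $X$ and $Y$ to arrange $Y\le X$ does not increase this ratio. Also, $C(X)/X^n$ is nondecreasing, because $\tanh(nz)\ge\tanh z$ for $z\ge0$. Replacing $(X,Y)$ by $(X/Y,1)$ therefore does not increase the ratio either. At $(X,Y)=(\cosh(2sz),1)$ the ratio is $\beta(z)\ge\beta(a)$.

For $d>1$, apply the one-dimensional inequality in the last coordinate. Then apply the induction hypothesis to the resulting partial $2s$-norms. $\blacksquare$

With this $s$, define

$$
t=\Lambda'(s)-\Lambda(1),\qquad I=s\Lambda'(s)-\Lambda(s).
$$

Convexity of $\Lambda$ gives

$$
\Lambda(u)-u\Lambda'(s)\ge-I\quad\text{for all }u. \tag{5}
$$

Taking $u=0$ and $u=1$ shows that $I\ge0$ and $t\le I$. Moreover,

$$
R(\ell)=\kappa\,e^{t-I/s}\le e^{t-I}. \tag{6}
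$$

**Lemma A.2.** *Let $\phi\ge0$ satisfy $\pi(\phi^2)=1$, and let $g=e^{-t}\phi^2\pi/\mu$. Then*

$$
b:=N\mu(g\wedge1)+N^4e^{-t}\mathcal L(\phi)\ \ge\ e^{-I-1}.
$$

*Proof.* Let $A=\{g>1\}$. For $u\in[0,1]$, let $F_u=1_Ag^u$ and $Z(u)=\mu(F_u)$.

We have $\mu(g)=e^{-t}\ge e^{-I}$. If $Z(1)<e^{-t}/2$, then $b\ge\mu(g1_{A^c})\ge e^{-I}/2$, and we are done. We are also done if $b\ge Z(1)\ge e^{-t}/2$. So assume that $Z(1)\ge e^{-t}/2$ and $Z(1)>b$.

**Step 1: An entropy inequality.** We claim that, for $0<u\le1$,

$$
uZ'(u)-Z(u)\log Z(u)\le Z(u)\big(u\Lambda'(u)-\Lambda(u)\big)+b. \tag{7}
$$

The left side is $\operatorname{Ent}_\mu(F_u)=\mu(F_u\log F_u)-\mu(F_u)\log\mu(F_u)$. Tensorization of entropy for product measures (Ledoux, 2001, Chapter 5) states that

$$
\operatorname{Ent}_\mu(F_u)\le\sum_{\text{lines }B}\mu(F_u1_B)\,\mathrm{KL}_B .
$$

Here $\mathrm{KL}_B\le\log q$ is the relative entropy of the law proportional to $F_u$ on $B$, with respect to the uniform law on $B$. Lines that miss $A$ contribute zero.

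Call $B$ *steep* if $\max_B\phi>e^{1/(2N)}\min_B\phi$. On a non-steep line through $x\in A$ in direction $i$, the function $\log g$ varies by at most $\omega_i(x)+1/N$. We split the sum into three parts.

*Steep lines.* Here $\max_B\phi-\min_B\phi\ge\max_B\phi/(4N)$. So each $x\in B$ has some $x'\in B$ with $|\phi(x)-\phi(x')|\ge\phi(x)/(8N)$. Since $F_u\le g$, these lines contribute at most

$$
64N^2(\log q)\,e^{-t}\mathcal L(\phi)\le N^4e^{-t}\mathcal L(\phi).
$$

*Non-steep lines meeting both $A$ and $A^c$.* Here $F_u\le e^{\Gamma+1}1_A$. Each point lies on $d$ lines, so the contribution is at most

$$
d\,e^{\Gamma+1}(\log q)\,\mu(A)\le N\mu(g\wedge1).
$$

*Non-steep lines inside $A$.* Put $\chi(v)=v\psi'(v)-\psi(v)$. If $\log F_u$ has oscillation $v$ on $B$, then $\mathrm{KL}_B\le\chi(v)$. In case (ii) this is an equality, by direct computation. In case (i) it follows from

$$
\mathrm{KL}_B=\int_0^1r\operatorname{Var}_r(\log F_u)\,dr\le v^2/8,
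$$

where $\operatorname{Var}_r$ is the variance under the law proportional to $F_u^r$ on $B$.

The function $v\mapsto\chi(\sqrt v)$ has derivative $\psi''(\sqrt v)/2$, so it is increasing and concave. The inequalities of Jensen and Minkowski give, for every $x$,

$$
\sum_{i=1}^d\chi\big(u(\omega_i(x)+1/N)\big)\le d\,\chi(u\ell)=u\Lambda'(u)-\Lambda(u).
$$

These lines thus contribute at most $Z(u)(u\Lambda'(u)-\Lambda(u))$. This proves (7).

**Step 2: Integration.** The function $Z$ is increasing, and $Z(0)=\mu(A)<b<Z(1)$. Choose $u_0\in(0,1)$ with $Z(u_0)=b$, and let $H=\log Z-\Lambda$. On $[u_0,1]$, inequality (7) gives $uH'-H\le1$, that is, $(H/u)'\le u^{-2}$.

Since $H(1)\ge-\Lambda'(s)-\log2$, integration yields

$$
H(u_0)\ge u_0H(1)-(1-u_0)\ge-u_0\Lambda'(s)-1 .
$$

By (5), $\log b=H(u_0)+\Lambda(u_0)\ge-I-1$. $\blacksquare$

**Lemma A.3.** *Every $h:\Theta\to\mathbb R$ satisfies*

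$$
\mathcal J(h)+N^{-3}\mathcal L(h)\ge\tfrac12R(\lambda)N^{-4/s}\operatorname{Var}_\pi(h).
$$

*Proof.* Let $h$ be nonconstant. By the intermediate value theorem, we can shift and scale $h$ so that its positive and negative parts satisfy $\pi(h_+^2)=\pi(h_-^2)=1$. Then $\operatorname{Var}_\pi(h)\le2$ and $\mathcal L(h_\pm)\le\mathcal L(h)$. It suffices to bound the left side below by $R(\lambda)N^{-4/s}$.

Suppose first that $N^4e^{-t}\mathcal L(h)\ge e^{-I}/(2e)$. Then (3), (6) and $N\ge4e$ give $N^{-3}\mathcal L(h)\ge R(\lambda)N^{-8}$. This is enough, because $s\le\frac12$.

Otherwise, let $g_\pm=e^{-t}h_\pm^2\pi/\mu$ and $\bar g_\pm=g_\pm\wedge1$. By Lemma A.2,

$$
\mu(\bar g_\pm^{\,2s})\ge\mu(\bar g_\pm)\ge\frac{e^{-I}}{2eN}.
$$

Whenever $h(x)>0>h(x')$,

$$
\begin{aligned}
\min\{\pi(x),\pi(x')\}\,(h(x)-h(x'))^2&\ge\min\{\pi(x)h_+(x)^2,\ \pi(x')h_-(x')^2\}\\
&\ge e^t\mu(x)\,\bar g_+(x)\,\bar g_-(x').
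\end{aligned}
$$

Each such pair appears in $\mathcal J(h)$ in both orders. By (4), (6) and (3),

$$
\mathcal J(h)\ge e^t\kappa\Big(\frac{e^{-I}}{2eN}\Big)^{1/s}=R(\ell)\,(2eN)^{-1/s}\ge R(\lambda)N^{-2/s}.\qquad\blacksquare
$$

*Proof of Theorem 5.2.* Let $J$ and $\Phi$ act on $L^2(\pi(x)f_x(y))$ by applying $J_y$ and $\Phi_y$ with $y$ fixed. Both are self-adjoint contractions. From now on, norms and inner products refer to this space.

Write $\mathcal E_J(h)=\langle h,h-Jh\rangle$, and define $\mathcal E_\Phi$ likewise. Let $h$ depend only on $x$, with $\pi(h)=0$. By Lemma 4.1, $\mathcal E_J(h)=\mathcal J(h)$.

**Step 1: The refinement controls the local form.** Put $\zeta=\frac12\sqrt N e^{-\delta^2/(2\alpha)}$. In (2), the current value of a coordinate has weight $1$. Every other value has weight between $e^{-\Gamma/2-w^2/(2\alpha)}$ and $e^{\Gamma/2-\delta^2/(2\alpha)}$. The full normalizing constant is therefore at most $e^\zeta$.

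It follows that $\Phi_y(x,x)\ge e^{-\zeta}$, and that each $x'\sim x$ is proposed with probability at least $e^{-\zeta-\Gamma/2-w^2/(2\alpha)}$. For $x'\sim x$ we also have $\pi(x')f_{x'}(y)\ge e^{-2\Gamma}\pi(x)f_x(y)$, because $w/\eta\le\Gamma$.

The Metropolis–Hastings flow between two states is the smaller of the two proposal flows. Hence

$$
\mathcal E_\Phi(h)\ge\tfrac12e^{-5\Gamma/2-\zeta-w^2/(2\alpha)}\mathcal L(h)\ge e^{-\zeta-w^2/(2\alpha)}N^{-3}\mathcal L(h). \tag{8}
$$

**Step 2: Composition.** Let $h_1=\Phi^Lh$, and set

$$
X=\|h\|^2-\|h_1\|^2,\qquad Y=\|h_1\|^2-\|Jh_1\|^2 .
$$

Since $\Phi_y(x,x)\ge e^{-\zeta}$, the spectrum of $\Phi$ lies in $[2e^{-\zeta}-1,1]$. For $z$ in this interval,

$$
1-z\le e^\zeta(1-z^2)\le e^\zeta(1-z^{2L}),\qquad(1-z^L)^2\le e^\zeta(1-z^{2L}).
$$

The last inequality is clear when $z^L\ge0$. Otherwise it follows from $1+z^L\ge1+z\ge2e^{-\zeta}$. The spectral theorem now gives $\mathcal E_\Phi(h)\le e^\zeta X$ and $\|h-h_1\|^2\le e^\zeta X$.

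By Lemma 4.1, the spectrum of $J$ lies in $[0,1]$. So $\mathcal E_J(h_1)\le Y$, and

$$
\mathcal E_J(h)\le2\mathcal E_J(h_1)+2\|h-h_1\|^2\le2Y+2e^\zeta X .
$$

Thus $\mathcal E_J(h)+\mathcal E_\Phi(h)\le3e^\zeta(X+Y)$.

**Step 3: Contraction.** Note that $\tau_\alpha=e^{-2\zeta-w^2/(2\alpha)}$. Combining Step 2, (8) and Lemma A.3 gives

$$
X+Y\ge\tfrac16\tau_\alpha R(\lambda)N^{-4/s}\|h\|^2\ge2\tau_\alpha R(\lambda)N^{-5/s}\|h\|^2\ge2\epsilon\|h\|^2 .
$$

The function $Kh$ is the conditional expectation of $Jh_1$ given $x$. Hence $\|Kh\|^2\le\|h\|^2-X-Y$, and so $\|Kh\|\le(1-\epsilon)\|h\|$.

For $B\subseteq\Theta$, take $h=1_B-\pi(B)$, which has norm at most $\frac12$. Since $K$ preserves mean zero,

$$
|P^k(x,B)-\pi(B)|\le\frac{\|K^{Gk}h\|}{\sqrt{\pi(x)}}\le\frac{(1-\epsilon)^{Gk}}{2\sqrt{\pi(x)}}.\qquad\blacksquare
$$

### A.4 Proof of Corollary 5.3

Here $D=w\sqrt d$, and $\|\nabla U\|\le E/D$ on $\Theta$. The mean value theorem gives $\omega_i(x)\le w(|\partial_iU(x)|+Mw)$. Therefore

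$$
\Big(\sum_i\omega_i(x)^2\Big)^{1/2}\le w\Big(\frac ED+MD\Big)\le\frac{2E}{\sqrt d}.
$$

Also $w|\partial_iU(x)|\le E/\sqrt d$. This proves the claims about $\lambda(U)$ and $\Gamma$. Substituting them into Theorem 5.2(i) gives the bound. $\blacksquare$

### A.5 Proof of Theorem 5.4

We use the zero-gradient case of the extension theorem of Wells (1973); see also Le Gruyer (2009). It states that if a function $W$ on a closed subset of $\mathbb R^d$ satisfies $|W(z)-W(z')|\le\frac B4\|z-z'\|^2$ for all $z,z'$, then $W$ has an extension to $\mathbb R^d$ with $B$-Lipschitz gradient.

**Lemma A.4.** *Let $W:\{0,1\}^d\to\mathbb R$ change by at most $\lambda$ under each flip, and let $c\in\{0,5\lambda\}$. There is $U\in\mathcal H$ with $U(x)=W(x)$ and $\nabla U(x)=c(\mathbf 1-2x)$ on $\{0,1\}^d$. If $c=5\lambda$, then $-15\lambda I\preceq\nabla^2U\preceq-5\lambda I$.*

*Proof.* Extend $W$ to be constant on the closed ball of radius $1/20$ around each vertex. Points $z,z'$ in the balls around $x\ne x'$ satisfy $\|z-z'\|\ge0.9\|x-x'\|$. Therefore

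$$
|W(z)-W(z')|\le\lambda\|x-x'\|^2\le\tfrac{5\lambda}4\|z-z'\|^2 .
$$

Apply the extension theorem, and mollify at radius $1/40$. The result $\widetilde W$ is smooth, equals $W(x)$ near each vertex $x$, and has $\|\nabla^2\widetilde W\|\le5\lambda$. Take $U(z)=\widetilde W(z)+c\sum_iz_i(1-z_i)$. $\blacksquare$

When $c=5\lambda$, the gradients at adjacent vertices differ by $2c$. So $M\ge2c$, and $\alpha<2/M$ implies $c\le1/\alpha$.

**A bimodal target.** Let $a=\lambda/2$ and $S(x)=\sum_i(2x_i-1)$. Take $W=a|S|$ and $\pi\propto e^W$. Choose a set $A$ with $\{S>0\}\subseteq A\subseteq\{S\ge0\}$ that contains exactly one point of each antipodal pair. Then $\pi(A)=\frac12$.

Consider the product laws $\pi_\pm=e^{\pm aS}/(2\cosh a)^d$. Since $\sum_xe^{W(x)}\ge(2\cosh a)^d$, we have $\pi\le\pi_+$ on $A$ and $\pi\le\pi_-$ on $A^c$.

Suppose that, in stationarity, each Metropolis–Hastings step moves from $A$ to $A^c$ with probability at most $\beta$. A chain started from $\pi(\cdot\mid A)$ then leaves $A$ within $n$ steps with probability at most $2n\beta$. Mixing requires this probability to be at least $\frac14$, so

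$$
n\ge\frac1{8\beta}. \tag{9}
$$

**Part (i).** Take $U$ from Lemma A.4, with $c=0$ for the first energy and $c=5\lambda$ for the concave one. In both cases $c\le1/\alpha$ for the tunings considered.

In stationarity, the pair $(x,y)$ has law $\pi(x)f_x(y)$ before every step. Consider a step with proposal $T_y$, and let $\bar T(x,x')=\int f_x(y)T_y(x,x')\,dy$.

For the jump, $\bar T=Q$ flips coordinates independently with probability $r=p$. For DMALA, write $y=x+\eta\xi$, where the $\xi_i$ are independent standard logistic variables. By (2), the log-odds of flipping coordinate $i$ are

$$
\tfrac12\Big(c-\frac1\alpha+\frac{1-2x_i}{\eta}\tanh\frac{\xi_i}2\Big).
$$

The $\xi_i$ are symmetric and $c\le1/\alpha$. So $\bar T$ again flips coordinates independently, with a probability $r\le\frac12$ that does not depend on $x$.

In both cases $\bar T$ is symmetric. The probability of crossing from $A$ to $A^c$ is

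$$
\begin{aligned}
&\sum_{x\in A,\,x'\notin A}\int\min\big\{\pi(x)f_x(y)T_y(x,x'),\ \pi(x')f_{x'}(y)T_y(x',x)\big\}\,dy\\
&\qquad\le\sum_{x\in A,\,x'\notin A}\bar T(x,x')\min\{\pi_+(x),\pi_-(x')\}\\
&\qquad\le\sum_{x,x'}\bar T(x,x')\sqrt{\pi_+(x)\pi_-(x')}=\big(r+(1-r)\operatorname{sech}a\big)^d .
\end{aligned}
$$

Since $\rho_r$ increases in $r$, (9) applies with $\beta=\rho_{1/2}^d$.

If $\alpha\le1/\log N$, the DMALA flip probability is at most $e^{\Gamma/2}N^{-1/2}=1/(4d)$. For $d\ge1/(4p)$ this is at most $p$, and (9) applies with $\beta=\rho_p^d$.

**Part (ii).** Using disjoint bump functions, choose a smooth $U$ that equals $W$ on $\Theta$ and has gradient $\lambda\mathbf 1$ on $A$ and $-\lambda\mathbf 1$ on $A^c$. Let $T_\pm$ be the product proposals (2) with $v=\pm\lambda\mathbf 1$. The crossing probability is at most

$$
\sum_{x,x'}\sqrt{\pi_+(x)T_+(x,x')\,\pi_-(x')T_-(x',x)} .
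$$

This sum factorizes. Put $\sigma=e^{-1/(2\alpha)}\le1$ and $z_\pm=1+\sigma e^{\pm a}$. Each factor is

$$
\frac1{2\cosh a}\Big(\frac\sigma{z_+}+\frac\sigma{z_-}+\frac2{\sqrt{z_+z_-}}\Big)\le\frac{(1+\sigma)(z_++z_-)}{2z_+z_-\cosh a}\le\operatorname{sech}a .
$$

The first inequality is AM–GM. The second follows from

$$
2z_+z_--(1+\sigma)(z_++z_-)=2\sigma(1-\sigma)(\cosh a-1)\ge0.
$$

Now apply (9). Finally, $\operatorname{sech}a\le\rho_{1/2}^2$ by AM–GM.

**Part (iii).** For $z\in\Theta$, let $m_z(x)\propto e^{-\lambda\|x-z\|_1}$ be a product law, and let $A_z=\{m_z>\mu\}$. Then

$$
\mu(A_z)+m_z(A_z^c)\le\sum_x\sqrt{\mu(x)m_z(x)}=\Big(\frac{\cosh(a/2)}{\sqrt{\cosh a}}\Big)^d=\rho_{1/2}^{d/2}=:\beta .
$$

Apply Lemma A.4, with either value of $c$, to $W_z=\max\{0,\log(m_z/\mu)\}$. The resulting target is proportional to $\max\{\mu,m_z\}$, so it gives $A_z$ mass at least $(1-\beta)/2$. A query at $x\notin A_z$ returns $(0,c(\mathbf 1-2x))$, whatever $z$ is.

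Run the algorithm with these answers to all of its queries, and draw $z$ uniformly and independently. By symmetry, each fixed point lies in $A_z$ with probability $\mu(A_z)\le\beta$. So the $n$ queries and the output all miss $A_z$ with probability at least $1-(n+1)\beta$. On that event, the run coincides with the run on the true energy.

For some $z$, the true output therefore lies in $A_z$ with probability at most $(n+1)\beta$. An error of at most $\frac14$ forces $(1-\beta)/2-(n+1)\beta\le\frac14$, that is, $n\ge\frac1{4\beta}-\frac32$. $\blacksquare$

### A.6 Proof of Corollary 5.5

We have $1/\rho_{1/2}(\lambda)=1+\tanh^2(\lambda/4)$. Both classes contain $\mathcal H$, so the lower bounds follow from Theorem 5.4(i).

For the upper bounds, take $G=L=1$, $\eta=\sqrt d$ and $\alpha=1/\log N$. Use $\Gamma=5\lambda\sqrt d+1$ for the larger class and $\Gamma=5\lambda+1$ for $\mathcal H$.

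Lemma 4.1 in dimension one gives $2p\ge e^{-1/(12d)}$. Since $1-p\ge p$, we have $\rho_p\ge2p\,\rho_{1/2}$, and hence $\rho_p^d\ge e^{-1/12}\rho_{1/2}^d$. Theorem 5.2(ii) now yields

$$
\mathsf C\le2\Big\lceil\frac{d\log N}\epsilon\Big\rceil\le N^{O(1)}\rho_{1/2}^{-d}.
$$

Here $N=e^{O(\sqrt d)}$ for the larger class and $N=O(d^2)$ for $\mathcal H$. $\blacksquare$
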